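# Dictionary Learning with Sparse Feedback: When Is Superposition Free?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dictionary in superposition stores $p$ features in $r<p$ dimensions. We ask what the $p-r$ extra features cost when an agent teaches the feature matrix through comparisons of $s$-sparse activations. For almost every dictionary, we show that the feedback complexity of triplet comparisons is
$$\max\left\{\binom{r+1}{2},\ \frac{pr-\binom r2}{3s-1}\right\}+O(p),$$
with an absolute constant in the error term. For pairwise comparisons, the denominator is $2s-1$ when $s\ge3$ and $2$ when $s=2$. For $s\ge4$, we also prove a sharp threshold. Exactly $\binom{r+1}{2}$ pairs suffice until $p$ reaches $sr+O(s^2)$, and not afterwards. This is one more pair than is needed for $r$ independent features alone. Superposition is therefore essentially free when the sparsity exceeds the expansion factor $p/r$.

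## 1 Introduction

Sparse autoencoders describe a network layer by a dictionary $D\in\mathbb R^{r\times p}$ with more atoms than dimensions (Elhage et al., 2022; Bricken et al., 2023). Kumar (2025) studied how many comparisons an agent must construct to convey the feature matrix $\Phi=D^\top D$ to an oblivious learner, which returns any positive semidefinite (PSD) matrix consistent with them. He showed that $\binom{r+1}{2}+p-r-1$ comparisons suffice with dense activations, and $\binom{p+1}{2}$ with 2-sparse ones. A remark in that work suggests that constant sparsity forces $\Omega(p^2)$ feedbacks even at rank one.

Any $r$ independent atoms already cost $\binom{r+1}{2}-1$ comparisons. The agent has considerable freedom in choosing their coefficients, which raises a question: *how many further atoms can those same sparse comparisons convey?*

Let $w$ be the total number of nonzero coordinates allowed in a comparison, so $w=2s$ for pairs and $w=3s$ for triplets. Our contributions are:

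I. We determine the feedback complexity of almost every dictionary up to an additive $O(p)$, at every sparsity. Once $p$ is large, a comparison conveys $w-1$ degrees of freedom, although it imposes only one linear equation. The sole exception is 2-sparse pairs, which convey two. (See Section 4.)

II. For $s\ge4$, we show that the complexity equals $\binom{r+1}{2}$ when $r<p\le wr/2-3w^2$ and is larger when $p\ge wr/2+w/2$. The width of this window does not depend on $r$. (See Section 5.)

III. For $s\ge2$, we show that the worst case over all rank-$r$ targets is $\Theta(r^2+p+pr/s)$. In particular, the suggested $\Omega(p^2)$ barrier does not hold. (See Section 4.)

Table 1 summarizes the bounds. Throughout,
$$R=\binom{r+1}{2},\qquad N=pr-\binom r2 .$$
Here $N$ is the dimension of the manifold of rank-$r$ PSD matrices.

| Feedback type | Kumar (2025) | This work |
|---|---|---|
| Pairs, $s=2$ | $\le p(p+1)/2$ | $\max\{R,N/2\}+O(p)$ |
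| Pairs, $s\ge3$ | $\le p(p+1)/2$ | $\max\{R,N/(2s-1)\}+O(p)$ |
| Triplets, $s\ge1$ | $\le p(p+1)/2$ for $s\ge2$ | $\max\{R,N/(3s-1)\}+O(p)$ |
| Either, $s\ge4$, $p\le wr/2-3w^2$ | $\le p(p+1)/2$ | exactly $R$ |

*Table 1: Sparse constructive feedback complexity of almost every dictionary.*

## 2 Related Work

**Teaching with comparisons.** The model and the baseline bounds are from Kumar (2025). Feedback complexity is a form of teaching dimension (Goldman and Kearns, 1995). Kumar and Dasgupta (2024) use 2-sparse comparisons to learn a Mahalanobis matrix approximately, entry by entry.

**PSD completion and rigidity.** A generic rank-$r$ PSD matrix is determined among all PSD matrices by $O(pr)$ suitable entries (Baldwin et al., 2016). This gives $O(pr)$ sparse feedbacks, the best bound we know how to extract from earlier work. It does not improve with $s$. Our Lemma 2 uses a quantitative form of their Schur complement argument.

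Certifying uniqueness by a PSD stress matrix goes back to Connelly (1982); see also Laurent and Varvitsiotis (2014). Kelly and Micheletti (2014) construct universally rigid frameworks with the fewest edges, and Connelly et al. (2020) preserve such certificates under perturbation. We use these ideas. The difference here is that the coefficients of the measurements depend on the target, and we must make use of nearly all of them.

**Sums of sparse rank-one matrices.** Johnston et al. (2024) study how many sparse rank-one terms are needed to represent a PSD matrix. Drton et al. (2024) ask when sparse factor models have the dimension predicted by counting parameters. Our terms come in balanced pairs of opposite sign. They must sum to a certificate for the null space, and individually they must determine the matrix on its range.

## 3 Problem Setup

Let $2\le r<p$. The dictionary $D\in\mathbb R^{r\times p}$ has rank $r$ and columns (atoms) $d_1,\dots,d_p$, of which the first $r$ are independent. "Almost every" refers to Lebesgue measure. We write
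$$\langle u,v\rangle_\Phi=u^\top\Phi v,\quad |u|^2=\langle u,u\rangle_\Phi,\quad u^{\otimes2}=uu^\top,\quad u\circ v=uv^\top+vu^\top .$$
Matrices carry the Frobenius inner product and norm. An *edge* $\alpha\beta$ is an unordered off-diagonal position.

**Definition 1 (Sparse feedback).** A *triplet feedback* consists of vectors $x,y,z\in\mathbb R^p$, each with at most $s$ nonzero entries, such that $|y-x|=|z-x|$. Its matrix is
$$Q=(y-x)^{\otimes2}-(z-x)^{\otimes2}.$$
A *pair feedback* $(y,z)$ is the case $x=0$.

We assume $s\ge2$ for pairs, since 1-sparse pairs involve only the diagonal.

**Definition 2 (Feedback complexity).** A PSD matrix $X$ is *consistent* with a feedback set if $\langle Q,X\rangle=0$ for each feedback. The set *teaches* $\Phi$ if every consistent matrix is a multiple of $\Phi$. We write $T_s(\Phi)$ for the least size of a teaching set of the given type, pairs or triplets.

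The learner is understood not to return zero. Allowing inequalities would not reduce $T_s$. Indeed, keep only the comparisons that are tight at $\Phi$, and read them as equalities. If $X\succeq0$ satisfies these, then $\Phi+\varepsilon X$ satisfies all the original comparisons for small $\varepsilon>0$.

For a consistent $X$, we always write
$$\lambda=X_{11}/\Phi_{11},\qquad \Delta=X-\lambda\Phi .$$
Then $\Delta_{11}=0$ and $\langle Q,\Delta\rangle=0$ for each feedback, and the aim is to force $\Delta=0$. Since $X\succeq0$,
$$u\in\ker\Phi\quad\Longrightarrow\quad u^\top\Delta u\ge0,\ \text{ with equality only if }\Delta u=0. \tag{1}$$

## 4 Feature Learning with Sparse Constructive Feedback

### 4.1 A bound for every target

We begin with two elementary pair feedbacks.

**Lemma 1.** One 1-sparse *norm feedback* forces $\Delta_{ii}=0$. Given this, if $d_i\ne0$ and $v$ is $(s-1)$-sparse, one $s$-sparse *plain feedback* forces $e_i^\top\Delta v=0$.

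*Proof.* The first is $(|e_1|e_i,\,|e_i|e_1)$. The second is $(v+ae_i,\,v+(a-1)e_i)$. Its matrix is $e_i\circ v+(2a-1)e_i^{\otimes2}$, which is orthogonal to $\Phi$ for a suitable $a$. ∎

**Proposition 1.** For $s\ge2$ and every rank-$r$ target,
$$T_s(\Phi)\le p-1+\binom r2+(p-r)\left\lceil\frac r{s-1}\right\rceil .$$

*Proof.* Use Lemma 1 to make $\Delta$ vanish on the diagonal and on $[r]\times[r]$. For $i>r$, take $u_i=e_i+c_i\in\ker\Phi$ with $c_i$ supported on $[r]$. Split $c_i$ into $(s-1)$-sparse pieces, and use plain feedbacks to force $e_i^\top\Delta c_i=0$. None are needed if $d_i=0$. Then $u_i^\top\Delta u_i=0$, so $\Delta u_i=0$ by (1). Since $e_1,\dots,e_r,u_{r+1},\dots,u_p$ is a basis, $\Delta=0$. ∎

The proof also works for $r=1$, where it gives $O(p)$. This disproves the remark following Theorem 2 of Kumar (2025).

### 4.2 The complexity of almost every target

Proposition 1 pays separately for the first $r$ atoms and for the null space. An optimal agent uses the same feedbacks for both. Put $\kappa=2$ for 2-sparse pairs, and $\kappa=w-1$ in all other cases.

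**Theorem 1 (Sparse feedback complexity).** For almost every $D$,
$$\max\{R,\ p,\ N/\kappa-p\}\ \le\ T_s(\Phi)\ \le\ \max\{R,\ N/\kappa\}+6p .$$
Moreover, $T_s(\Phi)\ge (N-1)/(w-1)$.

*Proof Outline.* A teaching set determines its target, and each feedback has $w-1$ parameters up to scale. This gives the main lower bound (Appendix A).

For the upper bound, we choose a set of entries, the skeleton, that determines the Gram matrix of the first $n$ atoms. We spend about one feedback per skeleton entry. A small perturbation lets that feedback also carry $w-2$ coefficients of a null vector involving a later atom. The implicit function theorem arranges that a weighted sum of the feedback matrices is PSD, which reveals these null vectors. Once they are known, the individual feedbacks reveal the skeleton. Balancing the two tasks gives $n\approx r/2+N/(\kappa r)$ when $N/\kappa>R$. Appendices B and C contain the full proof. ∎

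Theorem 1 and Proposition 1 together give the worst-case order $\Theta(r^2+p+pr/s)$. Theorem 1 also gives the leading constant whenever $s=o(r)$ or $p=o(r^2)$. In particular, for fixed $s$, as $r\to\infty$ with $p/r\to\rho>1$,
$$T_s(\Phi)/R\ \longrightarrow\ \max\{1,\ (2\rho-1)/\kappa\}.$$

## 5 The Threshold for Free Superposition

Below the transition in this limit, the error term can be removed entirely.

**Theorem 2 (Exact complexity).** Let $s\ge4$. For almost every $D$:

1. If $r\ge\max\{19,w-2\}$ and $(p-r)\left(\lceil r/(w-2)\rceil+4\right)\le\binom r2$, then $T_s(\Phi)=R$.
2. In particular, $T_s(\Phi)=R$ whenever $p\le wr/2-3w^2$.
3. If $p\ge w(r+1)/2$, then $T_s(\Phi)>R$.

*Proof Outline.* There is now no budget for the norms of the extra atoms. We instead perturb two existing feedbacks per atom in opposite directions. Their first-order cross terms cancel, and their second-order terms supply the missing diagonal entry of the PSD certificate. Appendix D contains the full proof. ∎

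For $p>r+1$, the value $R$ is smaller than $R+p-r-1$. Thus the expression in Theorem 1 of Kumar (2025) has the right order but is not an exact lower bound.

**Example.** The ChessGPT dictionary in that work has $p=4096$ and $r=512$. It is taught there with 8,390,656 sparse feedbacks or 134,912 dense ones. For almost every dictionary of this shape, Theorem 1 puts the optimum for 3-sparse pairs between 393,267 and 417,843. By Theorem 2, the absolute minimum $R=131{,}328$ is attained by 9-sparse pairs and by 6-sparse triplets. It is not attained by 5-sparse triplets.

## 6 Discussion

### 6.1 Limitations and Future Work

Our results assume exact real-valued feedback. With fewer than $N-1$ feedbacks, some direction tangent to the trace-one rank-$r$ matrices is unconstrained to first order. Violations of size $\delta$ then permit errors of order $\sqrt\delta$, so the savings necessarily cost some stability.

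The leading constant remains open when both $s\gtrsim r$ and $p\gtrsim r^2$, and for worst-case dictionaries. We also do not locate the threshold inside the window of Theorem 2, or prove its exact form for $s\le3$.

### 6.2 Conclusion

The comparisons needed for $r$ independent features have room for about $wr/2$ features in total. Beyond that point, each further feature costs $r/(w-1)+O(1)$ comparisons on average. For 2-sparse pairs, both statements hold with $w$ replaced by 3.

## A Proof of Theorem 1: Lower bound

We use three standard facts (Bochnak et al., 1998, Chapter 2). Sets definable by first-order formulas over the real field are semialgebraic. Semialgebraic maps do not increase dimension, and injective ones preserve it. A semialgebraic subset of lower dimension in a manifold has measure zero.

Suppose that feedbacks $(x_j,y_j,z_j)$ with matrices $Q_1,\dots,Q_m$ teach $\Phi$.

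**The bound $m\ge R$.** For symmetric $r\times r$ matrices $Y$, put $\mathcal A(Y)=(\langle Q_j,D^\top YD\rangle)_j\in\mathbb R^m$. If $\mathcal A(Y)=0$, then $D^\top(Y+aI)D$ is consistent for large $a$. Hence $\ker\mathcal A=\mathbb RI$, and $\mathcal A$ has rank $R-1$.

Suppose $\mathcal A$ were onto. Take $0\ne u\in\ker D$ and solve $\mathcal A(Y)=-(u^\top Q_ju)_j$. For large $a$, the matrix $D^\top(Y+aI)D+u^{\otimes2}$ is consistent but does not annihilate $u$, a contradiction. Thus $m\ge R$.

**The bound $m\ge p$.** Otherwise some $\xi\ne0$ is orthogonal to every $y_j-z_j$. Then $\xi^{\otimes2}$ is consistent and has rank $1<r$.

**Counting parameters.** Let $\mathcal Y_m$ be the set of trace-one rank-$r$ PSD matrices that can be taught with at most $m$ feedbacks. It is a semialgebraic subset of a manifold of dimension $N-1$. The map $D\mapsto\Phi/\operatorname{tr}\Phi$ is a submersion onto this manifold. So if $\dim\mathcal Y_m<N-1$, almost every $D$ needs more than $m$ feedbacks.

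There are finitely many choices of supports. Once they are fixed, each nonzero feedback can be rescaled to lie on a sphere of dimension at most $w-1$. A teaching set determines its trace-one target, and does so semialgebraically. Hence $\dim\mathcal Y_m\le m(w-1)$, which gives $T_s\ge(N-1)/(w-1)$ almost everywhere.

For 2-sparse pairs with fixed supports, the feedbacks involve only the diagonal and at most $2m$ edges. Projection to these entries is injective on the trace-one targets that such sets teach. Hence $\dim\mathcal Y_m\le p+2m$, which gives $T_2\ge(N-p)/2$ almost everywhere. ∎

## B Tools for the upper bounds

For almost every $D$, the atoms are in *general position*, by which we mean:

- any $r$ atoms are independent;
- no entry of $\Phi$ is zero;
- $\Phi_{\alpha'\alpha'}\Phi_{\alpha\gamma}^2\ne\Phi_{\alpha\alpha}\Phi_{\alpha'\gamma}^2$ for distinct $\alpha,\alpha',\gamma$.

We assume this from now on.

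### B.1 Skeletons

For $r\le n\le p$, the *skeleton* is the graph on $[n]$ with edge set
$$E_n=\{\alpha\beta:\ \alpha<\beta\le n,\ \alpha\le r\},\qquad |E_n|=\tbinom r2+(n-r)r .$$
A *skeleton matrix* is a symmetric matrix supported on $E_n$ and the first $n$ diagonal positions. Given $E^*\subseteq E_n$, we write $\overline F\in\mathbb R^{E^*}$ for the vector of entries of $F$ on $E^*$.

**Lemma 2 (Certificate).** For each $i>n$, fix $u_i=e_i+c_i\in\ker\Phi$ with $c_i$ supported on $[n]$. Fix finitely many skeleton matrices $F_j$ such that the $\overline F_j$ span $\mathbb R^{E^*}$. There is $\delta>0$ such that a feedback set teaches $\Phi$ whenever:

(a) it forces $\Delta$ to vanish on the first $n$ diagonal positions and on $E_n\setminus E^*$;

(b) it forces $\Delta u_i=0$ for all $i>n$;

(c) for each $j$, it contains a feedback whose matrix $Q_j$ satisfies $\|Q_j-F_j\|\le\delta$.

*Proof.* Let $\rho=\|\overline\Delta\|$. We first show that $\|\Delta\|\le K\rho$, where $K$ depends only on $\Phi$ and the $c_i$. By (b), $\Delta e_i=-\Delta c_i$ for $i>n$, so it suffices to bound the $[n]\times[n]$ block.

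On this block, $X$ and $\lambda\Phi$ have the same diagonal. If $\lambda=0$, the block vanishes. Otherwise rescale so that $\lambda=1$. The block is then bounded by a constant, so we need only consider small $\rho$.

Put $I=[r]$ and $J=[n]\setminus I$. By (a), the blocks $X_{II}$ and $X_{IJ}$ are within $O(\rho)$ of those of $\Phi$, so $X_{II}$ is invertible. Since $\Phi_{JJ}=\Phi_{JI}\Phi_{II}^{-1}\Phi_{IJ}$,
$$0\preceq X_{JJ}-X_{JI}X_{II}^{-1}X_{IJ}=\Delta_{JJ}+O(\rho).$$
This PSD matrix has diagonal $O(\rho)$, so all its entries are $O(\rho)$. The claim follows.

By (a) and (c),
$$2|\overline F_j\cdot\overline\Delta|=|\langle F_j-Q_j,\Delta\rangle|\le\delta K\rho .$$
The spanning assumption gives $\max_j|\overline F_j\cdot\overline\Delta|\ge c\rho$ for a constant $c>0$. If $\delta<2c/K$, then $\rho=0$ and hence $\Delta=0$. ∎

**Lemma 3 (Matchings).** If positive integers $\mu,\ell$ satisfy $\ell\le(r-1)/2$ and $\mu\ell\le|E_n|$, then $E_n$ contains $\mu$ edge-disjoint matchings of size $\ell$.

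*Proof.* We use the standard equalization of edge colourings (McDiarmid, 1972). Colouring $\alpha\beta$ by $\alpha+\beta\bmod n$ is proper. Add empty classes to reach $\max\{n,\mu\}$ colours.

If two classes differ in size by at least two, their union has a path component with more edges from the larger class. Swapping colours on this path reduces the sum of squared class sizes. So we may assume that all sizes differ by at most one. The minimum degree is at least $r-1$, so $|E_n|\ge n\ell$. Therefore the average class size, and hence every class size, is at least $\ell$. ∎

### B.2 Chains

A measurable symmetric-matrix-valued function $F(v)$ of a Euclidean variable *sees* an edge $f$ if the following holds: for every linear function $L$ of the off-diagonal entries with nonzero coefficient at $f$, we have $L(F(v))\ne0$ for almost every $v$.

A *chain* is a sequence of distinct edges $f_1,\dots,f_\ell$ together with $\ell+1$ *links* $F_0(v_0),\dots,F_\ell(v_\ell)$. Link $j$ must see whichever of $f_j,f_{j+1}$ belong to the sequence. Every link has its own variable.

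**Lemma 4.** Suppose $E^*$ is partitioned into chains. For almost every choice of all the variables, the vectors $\overline F_j$ of all the links span $\mathbb R^{E^*}$, and they satisfy a relation
$$\sum_jt_j^0\,\overline F_j=0\qquad\text{with every }t_j^0\ne0 .$$

*Proof.* The argument is a simple case of independent transversals (Rado, 1942). Delete any one link $j_0$ from each chain. Assign $f_{j+1}$ to link $j<j_0$, and $f_j$ to link $j>j_0$. This is a bijection from the remaining links to $E^*$.

Start from the matrix whose columns are the assigned unit vectors, and replace the columns one at a time by the $\overline F_j$. If the current determinant is nonzero, then as a linear function of the next column it has nonzero coefficient at the assigned edge. It therefore stays nonzero for almost every value of the next variable. By Fubini's theorem, the remaining links form a basis almost everywhere.

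This holds for each of the finitely many choices of deleted links. So every $\overline F_j$ occurs with nonzero coefficient in some linear relation. A generic combination of these relations has no zero coefficient. ∎

### B.3 Carriers

Assume $w\ge6$, which means $s\ge3$ for pairs and $s\ge2$ for triplets. Put $b=w-2$ and assume $b\le r$.

A *block* is a $b$-element set $B\subseteq[n]$ containing two vertex-disjoint *marked edges* of $E_n$, with all its other vertices in $[r]$. Write the marked edges as $\alpha\gamma$ and $\alpha'\gamma'$, where $\gamma,\gamma'\le r$. Fix a partition $B=A\sqcup A'\sqcup A''$ with $|A|=|A'|=s-1$, $\alpha\in A$ and $\alpha'\in A'$, as follows:

- for pairs, $A''=\varnothing$, $\gamma\in A$ and $\gamma'\in A'$;
- for triplets, $|A''|=s$ and $\gamma,\gamma'\in A''$.

A *payload* is a vector $v$ supported on $B$. For $\theta\in(0,1)$, put
$$h=\frac{v_A}{\theta},\qquad h'=\frac{v_{A'}}{1-\theta},\qquad g=v_{A''},\qquad G=(h+g)^{\otimes2}-(h'+g)^{\otimes2}.$$
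Each of $A\cup A''$ and $A'\cup A''$ has at most one vertex outside $[r]$, so $G$ is a skeleton matrix.

For $i>n$ and $\tau\in\mathbb R$, consider the $s$-sparse activations
$$x=-g,\qquad y=h+\tau\theta e_i,\qquad z=h'-\tau(1-\theta)e_i .$$
For pairs, $x=0$. Expanding gives
$$Q=G+\tau\,e_i\circ v+\tau^2(2\theta-1)\,e_i^{\otimes2}. \tag{2}$$
These activations form a feedback precisely when $\langle Q,\Phi\rangle=0$. At $\tau=0$, this condition reads
$$\varphi(\theta):=|h+g|^2-|h'+g|^2=0 .$$

**Lemma 5.** Fix $d_1,\dots,d_n$ in general position. For almost every $v$, the function $\varphi$ has a root in $(0,1)$, and all such roots are simple. The value $F(v)$ of $G$ at the least root sees both marked edges.

*Proof.* If $v_A,v_{A'}\ne0$, the rational function $\varphi$ tends to $+\infty$ at $0$ and to $-\infty$ at $1$. So a least root exists, and it is a semialgebraic function of $v$.

Now regard $(h,h',g)\in\mathbb R^b$ as free variables, and let $\psi=|h+g|^2-|h'+g|^2$. If $s\ge3$, the restriction of this quadratic form to $g=0$ has rank $2s-2\ge4$. For triplets with $s=2$, its restriction to $(h_\alpha,h'_{\alpha'},g_\gamma)$ has determinant
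$$\Phi_{\alpha'\alpha'}\Phi_{\alpha\gamma}^2-\Phi_{\alpha\alpha}\Phi_{\alpha'\gamma}^2\ne0 .$$
So $\psi$ has rank at least three and is irreducible. Thus $Z=\{\psi=0\}$ has dimension at most $b-1$. If a quadratic form $\psi'$ is not a multiple of $\psi$, the two are coprime, and $Z\cap\{\psi'=0\}$ has dimension at most $b-2$.

A payload with a root $\theta$ is the image of a point of $Z\times(0,1)$ under
$$(h,h',g,\theta)\mapsto\theta h+(1-\theta)h'+g .$$
It therefore suffices to show that each exceptional subset of $Z\times(0,1)$ has dimension at most $b-1$.

*Multiple roots.* We have
$$\varphi'(\theta)=-\frac2\theta\langle h,h+g\rangle_\Phi-\frac2{1-\theta}\langle h',h'+g\rangle_\Phi .$$
The form $\psi'=\langle h,h+g\rangle_\Phi$ is nonzero and does not involve $h'$, so it is not a multiple of $\psi$. The points with $\psi'=0$ contribute dimension at most $(b-2)+1$. Over every other point of $Z$, at most one $\theta$ gives $\varphi'=0$.

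*Marked edges.* The nonzero entries of $G$ above the diagonal are, up to sign, distinct squarefree monomials in $(h,h',g)$. The entries at the marked edges are among them. If $L$ has nonzero coefficient at a marked edge, then $L(G)$ is a nonzero quadratic form with no square terms. It is not a multiple of $\psi$, which has square terms. Its zero set in $Z\times(0,1)$ thus has dimension at most $b-1$. ∎

Fix such a payload. Since the root is simple, the implicit function theorem gives a smooth $\theta(\tau)$ that makes (2) a feedback for all small $\tau$ of either sign. We call this feedback a *carrier* for atom $i$, and write its matrix as
$$Q(\tau)=G(\tau)+\tau\,e_i\circ v+\tau^2\sigma(\tau)\,e_i^{\otimes2}. \tag{3}$$
Here $\sigma$ and the skeleton matrix $G(\tau)$ are smooth in $\tau$, and $G(0)=F(v)$.

## C Proof of Theorem 1: Upper bound

### C.1 The case $w\ge6$

Note that $b\le3s-2\le4(s-1)$. If $r\le b$, Proposition 1 already gives the bound. So assume $q=\lfloor(r-1)/b\rfloor\ge1$.

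**Choosing the skeleton.** Let $n\in[r,p]$ be the least integer such that $k=p-n$ is even and $kq\le|E_n|$. The value $n=p$ qualifies. If $n\le r+1$, then $|E_n|\le R$. Otherwise minimality gives
$$b|E_{n-2}|<b(k+2)q\le(k+2)r=|E_p|-|E_{n-2}|\le N-|E_{n-2}| .$$
Since $b+1=\kappa$, in both cases
$$|E_n|\le\max\{R,N/\kappa\}+2r. \tag{4}$$
If $k=0$, the norm feedbacks and one plain feedback per edge of $E_n$ suffice, by Lemma 2 with $E^*=\varnothing$. Assume $k>0$.

**Assigning blocks.** Since $b\ge4$, we have $2q\le(r-1)/2$. Lemma 3 gives $k/2$ edge-disjoint matchings of size $2q$. Distribute the atoms $i>n$ among them, two to each.

Write one matching as $f_0,\dots,f_{2q-1}$, and put $f_{2q}=f_0$. For $0\le j<2q$, link $j$ will be a carrier with marked edges $f_j,f_{j+1}$. Give the even links to one atom and the odd links to the other. By Lemma 5, these links make $f_1,\dots,f_{2q-1}$ a chain. Let $E^*$ be the union of these chains, so that $|E^*|=kq-k/2$.

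The $q$ links of atom $i$ use disjoint sets of four vertices. Add unused vertices of $[r]$ to obtain $q$ disjoint blocks, and then an $r$-element set $S_i$ containing them. At most $b$ vertices of $S_i$ lie outside the blocks.

Let $u_i=e_i+c_i\in\ker\Phi$, with $c_i$ supported on $S_i$. Take as payloads $v_j$ the restrictions of $c_i$ to its blocks, and let $c_i'$ be the remainder of $c_i$. With $d_1,\dots,d_n$ fixed, the map $(d_i)_{i>n}\mapsto(c_i)_{i>n}$ is a linear isomorphism, and the payloads occupy disjoint sets of its output coordinates. So for almost every $D$, the conclusions of Lemmas 4 and 5 hold for these payloads. Let $t^0$ be the relation from Lemma 4.

**The PSD certificate.** Let $J=[n]\setminus[r]$. For $\alpha\in J$, take $u_\alpha=e_\alpha+c_\alpha\in\ker\Phi$ with $c_\alpha$ supported on $[r]$. Let $\Gamma$ be the $J\times J$ block of $\sum_{i>n}c_i^{\otimes2}$, and choose $\omega$ so that $W=\omega I-\Gamma\succeq0$. Define
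$$H=\sum_{\alpha,\beta\in J}W_{\alpha\beta}\,u_\alpha u_\beta^\top,\qquad C=H+\sum_{i>n}c_i^{\otimes2}.$$
Then $H\succeq0$ and $\Phi H=0$. The $J\times J$ block of $C$ is $\omega I$, so $C$ is a skeleton matrix. Put
$$\Omega=H+\sum_{i>n}u_i^{\otimes2}=C+\sum_{i>n}\left(e_i\circ c_i+e_i^{\otimes2}\right).$$
By (1), $\langle\Omega,\Delta\rangle=0$ implies $\Delta u_i=0$ for all $i>n$.

**Choosing the perturbations.** Consider the equation
$$\sum_jt_j\,\overline{G_j(\varepsilon/t_j)}=\varepsilon\,\overline C. \tag{5}$$
It is smooth near $(t,\varepsilon)=(t^0,0)$, because no $t_j^0$ vanishes. It holds at that point, and its derivative in $t$ there is onto, because the $\overline F_j$ span. By the implicit function theorem, it has solutions $t(\varepsilon)\to t^0$ as $\varepsilon\to0$.

For small $\varepsilon>0$, the agent sends:

- the $p-1$ norm feedbacks;
- one plain feedback for each edge of $E_n\setminus E^*$;
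- at most four plain feedbacks for each $i>n$, forcing $e_i^\top\Delta c_i'=0$;
- the $kq$ carriers, with matrices $Q_j=Q_j(\varepsilon/t_j)$.

Condition (a) of Lemma 2 holds, and the whole diagonal of $\Delta$ vanishes. By (3) and (5),
$$0=\sum_jt_j\langle Q_j,\Delta\rangle=\varepsilon\langle C,\Delta\rangle+\varepsilon\sum_{i>n}\langle e_i\circ(c_i-c_i'),\Delta\rangle=\varepsilon\langle\Omega,\Delta\rangle .$$
This gives (b). Condition (c) holds for small $\varepsilon$, since $Q_j\to F_j$. So the set teaches $\Phi$. By (4) and $k\le p-r$, its size is at most
$$p-1+|E_n|+\tfrac92k\le\max\{R,N/\kappa\}+6p .$$

### C.2 The remaining cases

These are 1-sparse triplets and 2-sparse pairs, both with $\kappa=2$. A 1-sparse triplet $(x,y,z)$ has the same matrix as the 2-sparse pair $(y-x,z-x)$, so it suffices to treat triplets.

Take $n=r$ and $u_i=e_i+c_i\in\ker\Phi$ with $c_i$ supported on $[r]$. By general position, all $r$ coordinates of $c_i$ are nonzero. For small $\varepsilon>0$, let
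$$\Omega=\sum_{i>r}\varepsilon^{\,i-r-1}u_i^{\otimes2}.$$
Its off-diagonal support is $E_p$. Its entries on $E_r$ have nonzero limits as $\varepsilon\to0$, and $\Omega_{\alpha i}=\varepsilon^{i-r-1}(c_i)_\alpha$ for $\alpha\le r<i$.

Orient the complete graph $E_r$ so that every outdegree $o_\alpha$ is at most $r/2$. At each $\alpha\le r$, pair outgoing edges with edges $\alpha i$, $i\ge r+2$, for as long as possible. Pair the remaining edges of the latter kind with each other. Leave any unpaired edges, and the edge from $\alpha$ to $r+1$, as singletons. This partitions $E_p$ into at most
$$\sum_{\alpha\le r}\left(1+\max\left\{o_\alpha,\left\lceil\frac{o_\alpha+p-r-1}2\right\rceil\right\}\right)\le r+\max\{R,N/2\}$$
groups.

Order each two-edge group $(\alpha\beta,\alpha\gamma)$ so that $\rho=\Omega_{\alpha\gamma}/\Omega_{\alpha\beta}=O(\varepsilon)$. Edges of $E_r$ always come first. For a singleton, put $\rho=0$. Send the triplet
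$$(\xi e_\alpha,\ e_\beta,\ -\rho e_\gamma),\qquad \xi=\frac{\Phi_{\beta\beta}-\rho^2\Phi_{\gamma\gamma}}{2(\Phi_{\alpha\beta}+\rho\Phi_{\alpha\gamma})}.$$
Its matrix is $e_\beta^{\otimes2}-\rho^2e_\gamma^{\otimes2}-\xi\,e_\alpha\circ(e_\beta+\rho e_\gamma)$, which is orthogonal to $\Phi$. The coefficient $\xi$ has a finite nonzero limit.

Add the $p-1$ norm feedbacks. Each triplet then forces $\Delta_{\alpha\beta}+\rho\Delta_{\alpha\gamma}=0$. Multiplying by $\Omega_{\alpha\beta}$ and summing gives $\langle\Omega,\Delta\rangle=0$, so every $\Delta u_i=0$ by (1).

For each $\alpha\beta\in E_r$, the corresponding feedback matrix tends to a skeleton matrix whose only nonzero edge is $\alpha\beta$. Lemma 2 therefore applies with $E^*=E_r$. The total size is at most $\max\{R,N/2\}+2p$. ∎

## D Proof of Theorem 2

**Part 1.** Appendix A gives $T_s\ge R$. For the upper bound, set
$$n=r,\qquad E^*=E_r,\qquad k=p-r,\qquad b=w-2\ge6,\qquad q=\lceil r/b\rceil .$$

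*The chain.* Since $r\ge19$, we have $2q+1\le(r+8)/3\le(r-1)/2$. Put $\mu=\lceil k/2\rceil$. We claim that $\mu(2q+1)\le\binom r2$. This is immediate if $\mu\le r$. Otherwise $k>q$, and
$$\mu(2q+1)\le(k+1)(q+\tfrac12)\le k(q+4)\le\tbinom r2 .$$
Lemma 3 gives $\mu$ edge-disjoint matchings of size $2q+1$. List all of $E_r$ in one sequence in which each matching occupies consecutive positions. We make this sequence a chain by specifying its $\binom r2+1$ links.

*Carriers.* Each matching has $2q$ internal links. Assign them alternately to two atoms $i>r$. If $k$ is odd, use only one of the two classes in the last matching. Each atom $i$ thus receives a set $\mathcal J_i$ of $q$ links, whose marked edges are pairwise vertex-disjoint.

Since $qb\ge r\ge b$, we can enlarge these $q$ disjoint sets of four vertices to blocks covering $[r]$, allowing overlaps. The links in $\mathcal J_i$ are carriers for $i$ on these blocks.

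*Anchors.* At least $4k$ links remain. We call them anchors. The variable of an anchor is a vector $v$ supported on the at most four vertices of its adjacent edges in the sequence. For $v\ne0$, $i>r$ and $\tau\in\mathbb R$, the pair
$$\left(e_1+\tau e_i,\ \ \frac{|e_1+\tau e_i|}{|v|}\,v\right)$$
is a 4-sparse feedback. Its matrix is
$$Q(\tau)=G(\tau)+\tau\,e_i\circ e_1+\tau^2e_i^{\otimes2},\qquad G(\tau)=e_1^{\otimes2}-\frac{|e_1+\tau e_i|^2}{|v|^2}\,v^{\otimes2}. \tag{6}$$
The link $F(v)=G(0)$ does not depend on $i$. It sees its edges, because its off-diagonal part is a nonzero multiple of that of $v^{\otimes2}$.

*Choosing the variables.* Fix $d_1,\dots,d_r$ in general position, and write $u_i=e_i+c_i\in\ker\Phi$ with $c_i$ supported on $[r]$. The conclusions of Lemmas 4 and 5 hold for almost every choice of the link variables. The linear map
$$(v_j)_j\mapsto\Big(\sum_{j\in\mathcal J_i}v_j\Big)_{i>r}\in(\mathbb R^r)^k$$
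is onto. By Fubini's theorem, almost every fibre contains such a choice. Hence, for almost every $D$, we can make such a choice with $\sum_{j\in\mathcal J_i}v_j=c_i$ for all $i$.

Let $t^0$ be the relation from Lemma 4. After negating it if necessary, at least $2k$ anchors have $t_j^0>0$. Assign two of them, $a(i)$ and $a'(i)$, to each atom $i>r$, using no anchor twice.

*Choosing the perturbations.* For $(t,\eta)$ near $(t^0,0)$, put $\tau_j=\eta^2/t_j$ for carriers and $\tau_j=0$ for unassigned anchors. For the assigned anchors, put
$$\tau_{a(i)}=\frac{\nu_i}{t_{a(i)}},\qquad \tau_{a'(i)}=-\frac{\nu_i}{t_{a'(i)}},\qquad \nu_i=\eta\sqrt{\frac{1-\eta^2\sum_{j\in\mathcal J_i}\sigma_j(\tau_j)/t_j}{1/t_{a(i)}+1/t_{a'(i)}}}.$$
The radicand is positive near $(t^0,0)$. So all the $\tau_j$ are smooth in $(t,\eta)$ and vanish at $\eta=0$.

Expand $\sum_jt_jQ_j(\tau_j)$ using (3) and (6). The carriers of atom $i$ contribute the cross term $\eta^2e_i\circ c_i$, and the cross terms of its two anchors cancel. The coefficient of $e_i^{\otimes2}$ is
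$$\eta^4\sum_{j\in\mathcal J_i}\frac{\sigma_j(\tau_j)}{t_j}+\nu_i^2\left(\frac1{t_{a(i)}}+\frac1{t_{a'(i)}}\right)=\eta^2 .$$
Therefore
$$\sum_jt_jQ_j(\tau_j)=\eta^2\sum_{i>r}u_i^{\otimes2}+M(t,\eta),\qquad M(t,\eta)=\sum_jt_jG_j(\tau_j)-\eta^2\sum_{i>r}c_i^{\otimes2}. \tag{7}$$
The matrix $M$ is supported on $[r]\times[r]$. The linear map $t\mapsto\overline{M(t,0)}=\sum_jt_j\overline F_j$ is onto and vanishes at $t^0$. By the implicit function theorem, there are $t(\eta)\to t^0$ for which $M(t(\eta),\eta)$ is diagonal.

*The teaching set.* For small $\eta>0$, send these $\binom r2+1$ feedbacks and the norm feedbacks of atoms $2,\dots,r$. There are exactly $R$ in all.

Condition (a) of Lemma 2 holds, so $\langle M,\Delta\rangle=0$. Then (7) gives $\sum_{i>r}u_i^\top\Delta u_i=0$, and (b) follows from (1). Condition (c) holds for small $\eta$, because every $\tau_j\to0$. Hence the set teaches $\Phi$.

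**Part 2.** The hypothesis gives $1\le k\le br/2-3w^2$. Thus $r>6w\ge\max\{19,b\}$, and
$$k(q+4)\le\left(\frac{br}2-3b^2\right)\left(\frac rb+5\right)\le\frac{r^2}2-\frac{br}2\le\binom r2 .$$
So Part 1 applies.

**Part 3.** The hypothesis gives $k\ge(w-2)(r+1)/2+1$. Hence $N=kr+R\ge(w-1)R+r$. Since $r\ge2$, Appendix A yields $T_s(\Phi)\ge(N-1)/(w-1)>R$. ∎
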